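# POLYNOMIAL-TIME AFFINE-EQUIVARIANT ESTIMATION WITH A DIMENSION-FREE BREAKDOWN POINT UNDER A SMALL-BALL CONDITION

Claude

*Autonomous unpublished manuscript*

## Summary

The M-estimators of scatter that are used to make the spatial median affine-equivariant break down under a fraction of outliers of order $1/d$ in dimension $d$. In this paper, affine-equivariant estimators of location and scatter are constructed that are computable in polynomial time and tolerate a small fraction of outliers not depending on $d$. It is assumed that the covariance matrix exists and that every $m$-dimensional projection of the standardized distribution has a density bounded by $L^m$, with $L$ known. A weaker small-ball condition also suffices. Neither symmetry nor higher moments are required. If a fraction $\varepsilon\le cL^{-4}$ of the data is replaced arbitrarily, and the sample size is at least of order $(d^2+L^4d/\varepsilon)\ln d$, then the Mahalanobis error of the location estimate is $O(L\varepsilon^{1/2})$ and the covariance matrix is estimated within factors $O(L^2)$. Breakdown is also excluded, at a lower contamination level, when only one mixture component satisfies the condition. This covers the spherical Cauchy distribution. The estimators yield a robust affine-invariant multi-sample location test. A lower bound for statistical query procedures shows that in that model the tolerated contamination must decrease polynomially as the underlying regularity parameter tends to zero.

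*Key words:* affine equivariance; breakdown point; canonical correlation; multi-sample location problem; semidefinite programming; small-ball condition.

## 1. Introduction

An estimator of location or scatter in $\mathbb R^d$ is affine-equivariant if it follows every nonsingular affine change of coordinates. Its breakdown point is the smallest fraction of the observations whose replacement can carry it to infinity or, for scatter, make it degenerate. One would like to have three things at once: equivariance, a breakdown point that does not vanish as $d$ grows, and a feasible algorithm.

The spatial median has the last two. Rublík & Somorčík (2011) supply the first by computing it in the norm $|||x|||_W:=(x^\top Wx)^{1/2}$, and they take for $W^{-1}$ the scatter matrix of Dümbgen (1998). However, the breakdown point of that matrix at smooth distributions is only $1-(1-1/d)^{1/2}$ (Dümbgen & Tyler 2005). If 500 variables are recorded, for example, a little more than one bad record in a thousand can ruin the norm. Other M-estimators share this defect (Maronna 1976). The estimators of Rousseeuw (1985) and Donoho & Gasko (1992) avoid it, but no algorithm for them is known to be polynomial in $d$. Hardt & Moitra (2013) give evidence from the related problem of subspace recovery that the conflict is real for worst-case data.

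In this paper we show that the three requirements are compatible whenever the projections of the standardized distribution put little mass on small balls. The idea is as follows. A projection whose variance is due to a few outliers cannot be appreciably correlated with a variable of bounded kurtosis. On the other hand, we prove that a distribution satisfying the small-ball condition can be coupled with a normal vector that is correlated with it in *every* direction. This normal vector is not observed, but the search for a substitute is a convex problem. If the search succeeds, it proves that no small group of points dominates the variance in any direction. If it fails, the dual solution shows which points to downweight. A bound on fourth moments is thus imposed on an auxiliary vector, and the data may have none.

To our knowledge, earlier polynomial-time methods that handle a completely unknown scatter matrix and a constant fraction of outliers need either control of the upper tails or elliptical symmetry. Diakonikolas *et al.* (2019) treat normal data. Kothari, Steinhardt & Steurer (2018) require a sum-of-squares certificate for the fourth or higher moments. Such certificates exist for sub-Gaussian distributions (Diakonikolas *et al.* 2024) and for log-concave ones (Storozhenko 2026). Hopkins & Li (2019) give evidence that moment bounds without certificates are of limited algorithmic use. Elliptical distributions are treated by Novikov, Steurer & Tiegel (2023) and Novikov (2025). Within their own classes these methods are more accurate than ours, but their assumptions exclude even an unknown linear transformation of independent $t_3$ variables. Some assumption beyond finite covariance is unavoidable: without one, no estimator has bounded Mahalanobis error at contamination $1/(d+1)$ (Chen & Cherapanamjeri 2023).

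Several ingredients are borrowed. Replacing tail bounds by small-ball bounds is the method of Mendelson (2015), and conditions on projections of all dimensions appear in Mendelson & Paouris (2019). Certificates of a stronger kind of anti-concentration, for narrower classes, are studied by Bakshi *et al.* (2024). The downweighting rule is a version of the filter of Diakonikolas *et al.* (2019). That the fourth moments of about $d^2$ normal vectors can be certified was shown by Barak *et al.* (2012). Our coupling follows the proof of the transportation inequality of Talagrand (1996). What is new is the use of a coupling as the certificate, together with the fact that a small-ball condition supplies one in all directions simultaneously.

We apply the estimators to $q$ independent samples with densities $f(x-\mu_1),\dots,f(x-\mu_q)$, where $f$ is unknown, and to the hypothesis

$$H_0:\mu_1=\dots=\mu_q. \tag{1}$$

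Section 2 contains the estimators and the main results. Section 3 contains the test and the lower bound, and Section 4 gives examples. All proofs are in the Appendix.

## 2. The estimators and their robustness properties

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\sigma_{\min}$ for the smallest singular value, and $A\preceq B$ if $B-A$ is positive-semidefinite. Let $\mathcal H_k$ be the set of positive-semidefinite $k\times k$ matrices of trace one.

Suppose that $X\sim Q$ has mean $\mu$ and nonsingular covariance matrix $\Sigma$, and put $Z:=\Sigma^{-1/2}(X-\mu)$. Define

$$\rho(Q):=\max\ \sigma_{\min}\{\mathrm E(ZG^\top)\}, \tag{2}$$

where the maximum is over all couplings of $Z$ with $G\sim\mathrm N_d(0,I_d)$. Thus $\rho(Q)\le1$ is the best attainable value of the smallest canonical correlation between $X$ and a normal vector. It is affine-invariant.

In the following theorem $U$ ranges over the $m\times d$ matrices with orthonormal rows, for all $m=1,\dots,d$.

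**Theorem 1.**

(I) *If the Kullback–Leibler divergence of every $UZ$ from $\mathrm N_m(0,I_m)$ is at most $mJ$, then $\rho(Q)\ge e^{-J}$. In particular, if every $UZ$ has a density bounded by $L^m$, then $\rho(Q)\ge(2\pi e)^{-1/2}L^{-1}$.*

(II) *Suppose that for some $r>0$ and $\theta\in(0,1)$,*

$$\Pr(\|UZ-z\|\le rm^{1/2})\le\theta^m\quad\text{for all }U\text{ and all }z\in\mathbb R^m. \tag{3}$$

*Then $\rho(Q)\ge c(\theta)\,r$, where $c(\theta)>0$ depends only on $\theta$.*

We now define the estimators for data points $x_1,\dots,x_n\in\mathbb R^d$. Put $p:=d+1$ and $\tilde x_i:=(1,x_i^\top)^\top$. Let $\mathcal S$ be the set of arrays $s=(s_1,\dots,s_n)$ of vectors in $\mathbb R^p$ for which there are symmetric matrices $B_i\succeq s_is_i^\top$ with

$$\frac1n\sum_{i=1}^n\{\operatorname{tr}(AB_i)\}^2\le\frac{(\operatorname{tr}A)^2+\operatorname{tr}(A^2)}2\quad\text{for all symmetric }A. \tag{4}$$

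These arrays are the substitutes for the normal vector.

Fix a tuning constant $\tau\in(0,1]$. Start with $w_1=\dots=w_n=1$ and repeat three steps.

*Step 1.* Put $M:=n^{-1}\sum_iw_i\tilde x_i\tilde x_i^\top$. If $M$ is singular, reset all weights to one and stop with failure. Otherwise put $y_i:=T\tilde x_i$, where $TMT^\top=I_p$. The remaining orthogonal freedom in $T$ is fixed by requiring that Gram–Schmidt orthonormalization of $y_1,\dots,y_n$, skipping dependent vectors, gives the standard basis.

*Step 2.* Consider the convex function

$$\varphi(H):=\max_{s\in\mathcal S}\frac1n\sum_{i=1}^nw_i\,s_i^\top Hy_i,\qquad H\in\mathcal H_p.$$

By a fixed deterministic routine, either verify that $\min\varphi\ge\tau$ and stop with success, or find $H$ with $\varphi(H)\le2\tau$.

*Step 3.* Put $t_i:=y_i^\top Hy_i$ and $t^*:=\max\{t_i:w_i>0\}$. Replace each $w_i$ by $w_i(1-t_i/t^*)$.

With the final weights define

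$$\hat\mu:=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad \hat V:=\frac1n\sum_{i=1}^nw_i(x_i-\hat\mu)(x_i-\hat\mu)^\top.$$

The next theorem holds for arbitrary data.

**Theorem 2.**

(I) *The estimators $\hat\mu$ and $\hat V$ are affine-equivariant. They can be computed with a number of arithmetic operations and square roots that is polynomial in $n$, $d$ and $1/\tau$.*

(II) *Suppose that the procedure stops with success. Then for every affine function $\ell$ and every set $\mathcal E$ of at most $\tau^4n/16$ indices,*

$$\sum_{i=1}^nw_i\ell(x_i)^2\le\frac4{\tau^2}\sum_{i\notin\mathcal E}\ell(x_i)^2. \tag{5}$$

*Moreover, every open halfspace with $\hat\mu$ on its boundary contains at least $\tau^4n/4$ data points.*

It remains to find conditions under which the procedure succeeds and keeps enough of the good data.

**Assumption 1.** $X_1,\dots,X_n$ is a random sample from $P=\alpha Q+(1-\alpha)Q'$, where $0<\alpha\le1$. The distribution $Q$ has mean $\mu$, nonsingular covariance matrix $\Sigma$ and $\rho(Q)\ge\rho>0$. The distribution $Q'$ is arbitrary.

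**Assumption 2.** The numbers $\varepsilon$ and $\gamma$ satisfy $0<\varepsilon\le\tau^4/64$ and $0<\gamma<1$. For a sufficiently large absolute constant $C_0$,

$$\alpha n\ge C_0\,d\Big(d+\frac1{\tau^4\varepsilon}\Big)\ln\frac{ed}\gamma.$$

An *$\varepsilon$-contaminated version* of the sample is any sequence $x_1,\dots,x_n$ that differs from it in at most $\varepsilon n$ places. The replacements may depend on the whole sample. The main result is the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha=1$, and let $\tau\le\rho/50$. With probability at least $1-\gamma$, simultaneously for all $\varepsilon$-contaminated versions of the sample, the procedure stops with success and*

$$\frac{\rho^2}{72}\,\Sigma\preceq\hat V\preceq\frac8{\tau^2}\,\Sigma,\qquad |||\hat\mu-\mu|||_{\Sigma^{-1}}\le\frac{14\,\varepsilon^{1/2}}\tau.$$

Take $\tau=\rho/50$. For fixed $\rho$ and $n$ of order $d^2\ln d$, the finite-sample breakdown point is then, with high probability, at least an absolute constant times $\rho^4$.

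For fixed $\rho\le2^{-1/2}$ the dependence on $\varepsilon$ cannot be improved. Consider $\mathrm N_d(0,I_d)$ and its mixture, with weight $\varepsilon/2$, with $\mathrm N_d(\varepsilon^{-1/2}e_1,I_d)$. Both have $\rho(Q)\ge2^{-1/2}$, and contamination can turn a typical sample from one into a sample from the other. Their means differ by $\varepsilon^{1/2}/2$, and their first variances differ by a factor close to $3/2$. As for the sample size, Diakonikolas, Kane & Stewart (2017) give evidence that efficient robust estimation of scatter needs nearly $d^2$ observations even for normal data.

The next result requires no moments of $P$. For $X\sim P$, let $q_-(u)$ and $q_+(u)$ be quantiles of $u^\top X$ of orders $\tau^4/100$ and $1-\tau^4/100$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\tau\le10^{-6}\alpha^{5/4}\rho^5$. With probability at least $1-\gamma$, simultaneously for all $\varepsilon$-contaminated versions of the sample, the procedure stops with success, and for all $u\ne0$,*

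$$\frac{\alpha^{3/2}\rho^2}{144}\,u^\top\Sigma u\le u^\top\hat Vu\le\frac{\{q_+(u)-q_-(u)\}^2}{\tau^2},\qquad q_-(u)\le u^\top\hat\mu\le q_+(u).$$

These theorems also protect the modified spatial median of Rublík & Somorčík (2011), if it is computed with $W=\hat V^{-1}$. In any norm, if a ball of radius $R$ contains three quarters of the points, the triangle inequality places the median within $3R$ of its centre. Since the eigenvalues of $W$ stay in a compact subinterval of $(0,\infty)$ whatever the outliers are, the median stays bounded.

## 3. The estimators in multi-sample location tests

Let the $a$th sample have size $n_a$ and density $f(x-\mu_a)$, and put $p_a:=n_a/(n_1+\dots+n_q)$. Compute $\hat\mu_a$ and $\hat V_a$ from each sample separately. With $\bar\mu:=\sum_ap_a\hat\mu_a$ and $\bar V:=\sum_ap_a\hat V_a$, define

$$A_\tau:=\sum_{a=1}^qp_a(\hat\mu_a-\bar\mu)^\top\bar V^{-1}(\hat\mu_a-\bar\mu),$$

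and put $A_\tau:=0$ if $\bar V$ is singular. This statistic has the Lawley–Hotelling form. It is affine-invariant and computable in polynomial time. We reject (1) if $A_\tau>196\,\varepsilon/\tau^4$.

If $f$ has covariance matrix $\Sigma$, the distance from $H_0$ is measured by

$$\Delta^2:=\sum_ap_a\,|||\mu_a-\textstyle\sum_bp_b\mu_b|||^2_{\Sigma^{-1}}.$$

**Theorem 5.** *Suppose that $f$ has finite covariance and $\rho(f)\ge50\tau$. Suppose also that every $n_a$ satisfies Assumption 2 with $\alpha=1$ and with $\gamma/q$ in place of $\gamma$. With probability at least $1-\gamma$, for all $\varepsilon$-contaminated versions of the $q$ samples, the test accepts if $H_0$ holds and rejects if $\Delta\ge54\,\varepsilon^{1/2}/\tau^3$.*

One may ask whether the tolerated contamination has to decrease with $\rho(f)$. We answer this in the statistical query model of Kearns (1998). A *$k$-limited test* sees no observations. Instead it asks at most $d^k$ times, adaptively and possibly at random, for the expectation of a function $\psi:\mathbb R^d\to[-1,1]$ in one of the populations. Each answer may be in error by $d^{-k}$. Contamination here means that each population is within total variation distance $\varepsilon$ of its model distribution.

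**Theorem 6.** *There is an absolute constant $C$ with the following property. For every integer $k\ge1$ and every $\varepsilon\in(0,1/5]$ there are arbitrarily large $d$ such that, for every $k$-limited two-sample test, one can find a bounded density $f$ with covariance matrix $\Sigma$ and a vector $\delta$ satisfying*

$$\rho(f)\ge\varepsilon^{Ck^2},\qquad|||\delta|||_{\Sigma^{-1}}\ge2^{1/\varepsilon},$$

*and admissible contaminations and answers, for which the rejection probabilities under $\mu_2=\mu_1$ and under $\mu_2=\mu_1+\delta$ differ by at most $0.01$.*

In the construction, a hyperplane separates the supports of $f(x)$ and $f(x-\delta)$. An exhaustive comparison of the two samples over all halfspaces would therefore succeed with $O(d)$ observations. So the difficulty does not come from a lack of information in the data.

## 4. Examples

All the following examples may be subjected to an unknown nonsingular affine transformation.

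*Independent components.* If $Q$ is a product of distributions $Q_j$ with finite variances, coupling the coordinates separately gives $\rho(Q)\ge\min_j\rho(Q_j)$. For $t_3$ components this is a positive constant. In that case $d^{-1}\sum_jZ_j^4\to\infty$ in probability, so discarding a fixed fraction of the observations does not make the fourth moments bounded in $d$.

*Arbitrary distributions observed with noise.* Let $X_0$ have any distribution with nonsingular covariance matrix $\Sigma_0$. Let $X=X_0+\eta\Sigma_0^{1/2}G$, where $G$ is an independent standard normal vector. Then $G$ itself shows that $\rho(Q)\ge\eta(1+\eta^2)^{-1/2}$.

*Log-concave distributions.* Standardized $m$-dimensional log-concave densities are bounded by $L^m$ for an absolute constant $L$ (Klartag & Lehec 2025). Hence Theorem 1 (I) applies uniformly to this class.

*The spherical Cauchy distribution.* Write $X=G/|g|$ with an independent standard normal $g$. Let $Q$ be the conditional distribution of $X$ given $1/2\le|g|\le2$. Then Assumption 1 holds with $\alpha>1/2$ and $\rho=1/4$. Every unit projection of $X$ is standard Cauchy. Thus for $\tau$ a small absolute constant, Theorem 4 bounds $\|\hat\mu\|$, $\|\hat V\|$ and $\|\hat V^{-1}\|$ by absolute constants.

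## 5. Discussion

The results show that the factor $1/d$ in the breakdown point of affine-equivariant M-estimators is not forced by computational constraints, as long as the small-ball condition holds with dimension-free constants. Theorems 5 and 6 together indicate that the contamination a polynomial-time method can be guaranteed to tolerate is a power of $\rho$. The lower bound is proved only for statistical queries, and the two exponents do not match.

The constants have not been optimized. Theorem 3 guarantees only $\varepsilon\le2.5\times10^{-9}\rho^4$, and the semidefinite programs are large. The contribution therefore concerns the dependence on dimension, and no claim is made about numerical performance.

We have not shown that a breakdown point close to $1/2$ can be reached under (3). We obtain no dimension-free statement for independent Cauchy components. Finally, we have not shown that $\hat V$ converges, which would be needed to carry over the asymptotic normality theorem of Rublík & Somorčík (2011).

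## Appendix: Proofs and remarks

### Proof of Theorem 1

Let $h$ denote differential entropy, and let $x^{(m)}$ denote the first $m$ coordinates of $x$.

**Lemma 1.** *Let $t>0$ and $Y:=Z+tN$, where $N\sim\mathrm N_d(0,I_d)$ is independent of $Z$. There is a standard normal vector $G$ such that for all $m\le d$,*

$$\sum_{j\le m}\mathrm E(Z_jG_j)\ge m(2\pi e)^{-1/2}\exp\{h(Y^{(m)})/m\}-mt.$$

*Proof.* Use the transformation of Rosenblatt (1952). That is, put $G_j:=\Phi^{-1}\{F_j(Y_j\mid Y^{(j-1)})\}$, where $F_j$ is the conditional distribution function of $Y_j$ and $\Phi$ is the standard normal distribution function. Then $G_j$ is standard normal and independent of $Y^{(j-1)}$, so $G$ is standard normal.

Given $Y^{(j-1)}$, the distribution of $Y_j$ is a mixture of normal distributions with variance $t^2$, and it has finite variance almost surely. Hence its entropy $h_j$ is finite, and $Y_j=\xi(G_j)$ for an increasing, continuously differentiable function $\xi$. Integration by parts, Jensen's inequality and a change of variables give, conditionally on $Y^{(j-1)}$,

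$$\mathrm E\{G_j\xi(G_j)\}=\mathrm E\,\xi'(G_j)\ge\exp\{\mathrm E\ln\xi'(G_j)\}=(2\pi e)^{-1/2}e^{h_j}.$$

Take expectations and average over $j\le m$. By Jensen's inequality and the chain rule for entropy,

$$\sum_{j\le m}\mathrm E(Y_jG_j)\ge m(2\pi e)^{-1/2}\exp\{h(Y^{(m)})/m\}.$$

Since $\mathrm E(N_jG_j)\le1$, the lemma follows. □

*Main part of the proof of Theorem 1.* The set of matrices $\mathrm E(ZG^\top)$ arising from couplings is convex. It is compact because the couplings form a weakly compact set on which $\|Z\|\,\|G\|$ is uniformly integrable. Suppose we show that

$$\max\ \operatorname{tr}\{H\,\mathrm E(ZG^\top)\}\ge c\quad\text{for every }H\in\mathcal H_d, \tag{6}$$

where the maximum is over couplings. By the minimax theorem, one coupling then works for all $H$. Taking $H=uu^\top$ gives $\rho(Q)\ge c$.

The hypotheses are invariant under rotations. So in (6) we may assume that $H$ is diagonal with non-increasing entries. By summation by parts, it suffices to find a coupling with $\sum_{j\le m}\mathrm E(Z_jG_j)\ge cm$ for every $m$.

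(I) Since $Z$ is standardized, the divergence of $Z^{(m)}$ from the standard normal distribution equals $(m/2)\ln(2\pi e)-h(Z^{(m)})$. Also $h(Y^{(m)})\ge h(Z^{(m)})$. Lemma 1 therefore gives (6) with $c=e^{-J}-t$, and we let $t\to0$. The density bound implies $h(UZ)\ge-m\ln L$, which gives the second assertion.

(II) The mutual information of $Z^{(m)}$ and $Y^{(m)}$ is $\iota_m=h(Y^{(m)})-(m/2)\ln(2\pi et^2)$. The right-hand side in Lemma 1 is thus $mt(e^{\iota_m/m}-1)\ge t\iota_m$.

Choose $b>0$ with $e^{-br^2}=\theta^{1/2}-\theta$, and let $Z_*$ be a copy of $Z$ independent of $Y$. By (3),

$$\mathrm E\exp(-b\|Y^{(m)}-Z_*^{(m)}\|^2)\le\theta^m+e^{-br^2m}\le(\theta+e^{-br^2})^m=\theta^{m/2}.$$

The variational formula for relative entropy now gives

$$\iota_m\ge-b\,\mathrm E\|Y^{(m)}-Z^{(m)}\|^2-\ln\theta^{m/2}=m\{\tfrac12\ln(1/\theta)-bt^2\}.$$

Take $t^2=\ln(1/\theta)/(4b)$. Then (6) holds with $c=t\ln(1/\theta)/4$, which has the form $c(\theta)r$. □

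### Proof of Theorem 2

**Lemma 2.** *The set $\mathcal S$ is convex and compact. If $s\in\mathcal S$ and $\|v\|=1$, then $n^{-1}\sum_i(v^\top s_i)^4\le1$. An array remains in $\mathcal S$ if some of its vectors are replaced by zero, or if all are multiplied by one matrix $K$ with $\|K\|\le1$.*

*Proof.* The constraints on $(s_i,B_i)_{i\le n}$ are closed and convex, and (4) with $A=I_p$ shows boundedness. For the fourth moments, take $A=vv^\top$ and use $(v^\top s_i)^2\le v^\top B_iv$. Replacing $s_i$ by zero preserves $B_i\succeq s_is_i^\top$. The constraints are invariant under orthogonal transformations, and every $K$ with $\|K\|\le1$ is a convex combination of orthogonal matrices. □

*Main part of the proof of Theorem 2.* (I) A nonsingular affine transformation of the data multiplies all $\tilde x_i$ by one nonsingular matrix. For given weights, this changes neither the rank of $M$ nor the vectors $y_i$. Hence all weights are affine-invariant, and the estimators are equivariant.

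Since $n^{-1}\sum_iw_it_i=\operatorname{tr}H=1$, each Step 3 is well defined and sets a positive weight to zero. It is therefore executed at most $n$ times.

Consider Step 2. The feasible set of $(s_i,B_i)_{i\le n}$ lies in a ball of radius polynomial in $n$ and $p$. It contains the Euclidean ball of radius $1/10$ around the point $s_i=0$, $B_i=I_p/2$. Membership amounts to positive-semidefiniteness of $n$ matrices of order $p$ and one of order $p(p+1)/2$. The coefficients $w_iy_i$ have norm at most $(np)^{1/2}$, so they can be rounded to $O(\ln(np/\tau))$ digits with an effect on $\varphi$ that is negligible relative to $\tau$.

The ellipsoid method (Grötschel, Lovász & Schrijver 1988, chapter 4) therefore evaluates $\varphi$, and minimizes it over $\mathcal H_p$, to the required accuracy in polynomial time. Compute $H$ with $\varphi(H)\le\min\varphi+\tau/4$, and a number $v$ within $\tau/4$ of $\varphi(H)$. If $v\ge3\tau/2$, then $\min\varphi\ge\tau$. Otherwise $\varphi(H)\le2\tau$.

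(II) Let $\|\cdot\|_a$ denote the $L_a$-norm for the measure that gives mass $w_i/n$ to index $i$. Its total mass is at most one. Every affine function of $x_i$ is a multiple of some $\ell=v^\top y_i$ with $\|v\|=1$, and then $\|\ell\|_2=1$. By Hölder's inequality and Lemma 2,

$$\tau\le\varphi(vv^\top)\le\|\ell\|_{4/3}.$$

Hölder's inequality also gives $\|\ell1_{\mathcal E}\|_{4/3}\le(|\mathcal E|/n)^{1/4}\le\tau/2$. Hence $\|\ell1_{\mathcal E^c}\|_2\ge\|\ell1_{\mathcal E^c}\|_{4/3}\ge\tau/2$, which implies (5).

Next, $\|\ell\|_{4/3}^2\le\|\ell\|_1\|\ell\|_2$, so $\|\ell\|_1\ge\tau^2$. If $\ell$ vanishes at $\hat\mu$, its weighted mean is zero, and its positive part has $L_1$-norm at least $\tau^2/2$. By the Cauchy–Schwarz inequality, $\ell>0$ for at least $\tau^4n/4$ indices. □

### Proofs of Theorems 3, 4 and 5

**Lemma 3.** *Let $\mathcal I$ be a set of $(1-\nu)n$ indices. Let $\Gamma$ be a nonsingular matrix and put $z_i:=\Gamma^{-1}\tilde x_i$. Suppose that for some $s\in\mathcal S$ and $\kappa>0$,*

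$$\frac1n\sum_{i\in\mathcal I}z_iz_i^\top\preceq I_p,\qquad\sigma_{\min}\Big(\frac1n\sum_{i\in\mathcal I}z_is_i^\top\Big)\ge\kappa. \tag{7}$$

*If $\tau\le\kappa/8$ and $\tau\nu\le\kappa^5/128$, then the procedure stops with success. At that time $M\succeq(\kappa^2/4)\Gamma\Gamma^\top$ and $\lambda:=n^{-1}\sum_{i\in\mathcal I}(1-w_i)\le\nu$.*

*Proof.* We show by induction that $\lambda\le8\tau\nu/\kappa$ throughout. This is true initially, and it implies both $\lambda\le\nu$ and $\lambda\le(\kappa/2)^4$. Suppose it holds at the start of Step 1.

For unit vectors $u$ and $v$, Hölder's inequality with exponents $4,2,4$ gives

$$\Big|\frac1n\sum_{i\in\mathcal I}(1-w_i)(u^\top z_i)(v^\top s_i)\Big|\le\lambda^{1/4}\le\frac\kappa2. \tag{8}$$

So $D:=n^{-1}\sum_{i\in\mathcal I}w_iz_is_i^\top$ satisfies $\sigma_{\min}(D)\ge\kappa/2$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\frac1n\sum_{i\in\mathcal I}w_i(u^\top z_i)^2\ge\|D^\top u\|^2\ge\frac{\kappa^2}4.$$

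Hence $M\succeq(\kappa^2/4)\Gamma\Gamma^\top$, and Step 1 does not fail.

Write $y_i=Fz_i$ with $F:=T\Gamma$, and put $R:=n^{-1}\sum_{i\in\mathcal I}w_iy_iy_i^\top$. We have $R\preceq I_p$ by Step 1 and $R\preceq FF^\top$ by (7). Thus $R^2\preceq FF^\top$, that is, $\|F^{-1}R\|\le1$. The matrix $K$ defined by

$$K^\top:=(\kappa/2)D^{-1}F^{-1}R$$

therefore has norm at most one. Put $s_i':=Ks_i$ for $i\in\mathcal I$ and $s_i':=0$ otherwise. Then $s'\in\mathcal S$ by Lemma 2, and $n^{-1}\sum_iw_iy_is_i'^\top=FDK^\top=(\kappa/2)R$. Consequently,

$$\varphi(H)\ge(\kappa/2)\operatorname{tr}(HR)\quad\text{for all }H\in\mathcal H_p.$$

If Step 3 is executed, it follows that

$$\frac1n\sum_{i\in\mathcal I}w_it_i=\operatorname{tr}(HR)\le\frac{4\tau}\kappa,\qquad\frac1n\sum_{i=1}^nw_it_i=1.$$

So in this step, as in all earlier ones, at most a fraction $4\tau/\kappa\le1/2$ of the removed weight comes from $\mathcal I$. After the step, the total weight removed so far is at most $n(\lambda+\nu)$. Hence $\lambda\le(4\tau/\kappa)(\lambda+\nu)$, which gives $\lambda\le8\tau\nu/\kappa$. This completes the induction. The procedure terminates and cannot fail, so it stops with success. □

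By equivariance we assume from now on that $\mu=0$ and $\Sigma=I_d$. We also enlarge the probability space. Let $\mathcal I_0$ be the set of observations drawn from $Q$, and let $n_0:=|\mathcal I_0|$. For $i\in\mathcal I_0$, let the pairs $(X_i,G_i)$ be independent copies of an optimal coupling in (2), and let $g_i$ be further independent standard normal variables. Put $\tilde X_i:=(1,X_i^\top)^\top$ and $\tilde G_i:=(|g_i|,G_i^\top)^\top$, and define

$$\mathcal I_1:=\{i\in\mathcal I_0:\ \|\tilde X_i\|^2\le p/\varepsilon,\ \|\tilde G_i\|^2\le b\},\qquad b:=2p+4\ln(1/\varepsilon).$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\tau\le\rho/8$. With probability at least $1-\gamma$ all of the following hold.*

(I) *$n_0\ge\alpha n/2$ and $|\mathcal I_0\setminus\mathcal I_1|\le3\varepsilon n_0$.*

(II) *$n_0^{-1}\sum_{i\in\mathcal I_1}\tilde X_i\tilde X_i^\top\preceq2I_p$ and $\|n_0^{-1}\sum_{i\in\mathcal I_1}X_i\|\le3\varepsilon^{1/2}$.*

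(III) *$\sigma_{\min}(n_0^{-1}\sum_{i\in\mathcal I_1}\tilde X_i\tilde G_i^\top)\ge\rho/2$.*

(IV) *$n_0^{-1}\sum_{i\in\mathcal I_1}(\tilde G_i^\top A\tilde G_i)^2\le3\{(\operatorname{tr}A)^2+\operatorname{tr}(A^2)\}$ for all symmetric $A$.*

(V) *On every halfspace, the empirical distribution of $X_1,\dots,X_n$ differs from $P$ by at most $\tau^4/100$.*

*Proof.* Even functions of $\tilde G_i$ are distributed as for a standard normal vector in $\mathbb R^p$. Let $E$ be the truncation event defining $\mathcal I_1$. Markov's inequality and the bound $\Pr(\chi_p^2>b)\le2^{p/2}e^{-b/4}\le\varepsilon$ give $\Pr(E^c)\le2\varepsilon$.

By Chernoff's bound, each assertion in (I) fails with probability at most $\gamma/8$. The same is true of (V). Indeed, with probability $1-\gamma/8$ the uniform deviation over halfspaces is at most $C[\{d+\ln(8/\gamma)\}/n]^{1/2}$, by the Vapnik–Chervonenkis bound (Vershynin 2018, section 8.3) and the bounded differences inequality. Assumption 2 gives $n\ge C_0d\tau^{-8}\ln(ed/\gamma)$, which suffices.

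For the remaining four assertions we condition on $\mathcal I_0$ with $n_0\ge\alpha n/2$. We use the matrix Bernstein inequality (Tropp 2015, chapter 6) in the following form. Let $Y$ be a random matrix with at most $p^2$ rows and columns, such that $\|Y\|\le r$ and both $\|\mathrm EYY^\top\|$ and $\|\mathrm EY^\top Y\|$ are at most $v$. Then, with probability at least $1-\gamma/8$, the mean of $n_0$ independent copies is within

$$C\{(v\Lambda/n_0)^{1/2}+r\Lambda/n_0\},\qquad\Lambda:=\ln(ed/\gamma), \tag{9}$$

of $\mathrm EY$. In each case below, the stated bound on (9) follows from Assumption 2.

(II) For $Y=\tilde X\tilde X^\top1_E$ take $r=v=p/\varepsilon$. Then $\mathrm EY\preceq I_p$ and (9) is at most one. For $Y=X1_E$ take $r=(p/\varepsilon)^{1/2}$ and $v=p$. Then $\|\mathrm EY\|\le(2\varepsilon)^{1/2}$ and (9) is at most $\varepsilon^{1/2}$.

(III) The matrix $\mathrm E(\tilde X\tilde G^\top)$ is block diagonal with blocks $(2/\pi)^{1/2}$ and $\mathrm E(XG^\top)$. Its smallest singular value is thus at least $3\rho/4$. By Hölder's inequality, inserting $1_E$ changes it by at most $(6\varepsilon)^{1/4}\le\tau\le\rho/8$ in norm. For $Y=\tilde X\tilde G^\top1_E$ we may take $r=v=6p/\varepsilon$, and (9) is at most $\rho/8$.

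(IV) Give the symmetric matrices the inner product with $\langle A,A\rangle=(\operatorname{tr}A)^2+\operatorname{tr}(A^2)$. Write $\tilde G^\top A\tilde G=\langle\xi,A\rangle$. On $E$ the norm of $\xi$ is at most $b$. Moreover,

$$\mathrm E\langle\xi,A\rangle^2=(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)\le2\langle A,A\rangle.$$

For $Y=(\xi\otimes\xi)1_E$ take $r=b^2$ and $v=2b^2$. Since $b^2\le C(p^2+1/\varepsilon)$, (9) is at most one. □

*Main part of the proofs of Theorems 3 and 4.* In both theorems $\tau\le\alpha^{1/4}\rho/48$. Work on the event of Lemma 4 and fix any $\varepsilon$-contaminated version of the sample. Let $\mathcal I$ consist of the indices in $\mathcal I_1$ at which the sample was not changed. Put

$$\Gamma:=(2n_0/n)^{1/2}I_p,\qquad s_i:=\{n/(6n_0)\}^{1/4}\,\tilde G_i\quad(i\in\mathcal I_1),$$

and $s_i:=0$ for all other $i$. By Lemma 4 (IV), $s\in\mathcal S$ with $B_i=s_is_i^\top$. By Lemma 4 (II), the first condition in (7) holds. By Lemma 4 (I) and (III),

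$$\sigma_{\min}\Big(\frac1n\sum_{i\in\mathcal I_1}\Gamma^{-1}\tilde X_is_i^\top\Big)\ge\Big(\frac{n_0}{24n}\Big)^{1/4}\frac\rho2\ge0.18\,\alpha^{1/4}\rho.$$

As in (8), omitting at most $\varepsilon n$ terms changes this matrix by at most $\varepsilon^{1/4}\le\tau/2$ in norm. Hence (7) holds with $\kappa:=\alpha^{1/4}\rho/6$, and $\tau\le\kappa/8$.

The condition $\tau\nu\le\kappa^5/128$ also holds. In Theorem 4 this is because $\nu\le1$ and $128\cdot6^5<10^6$. In Theorem 3 it is because $n_0=n$ and $\nu\le4\varepsilon\le\tau^4/16$. By Lemma 3 the procedure stops with success, and $M\succeq\kappa^2n_0(2n)^{-1}I_p$. Now

$$u^\top\hat Vu=\min_{a\in\mathbb R}\frac1n\sum_{i=1}^nw_i(u^\top x_i-a)^2, \tag{10}$$

so $\hat V\succeq\kappa^2n_0(2n)^{-1}I_d$. This gives the lower bounds in both theorems.

For the rest of Theorem 4, use Lemma 4 (V). The fraction of indices with $u^\top x_i\notin[q_-(u),q_+(u)]$ is at most $4\tau^4/100+\varepsilon\le\tau^4/16$. Apply (5) with these indices as $\mathcal E$, and take for $a$ in (10) the midpoint of the interval. This gives the upper bound on $u^\top\hat Vu$. If $u^\top\hat\mu$ were outside the interval, an open halfspace with $\hat\mu$ on its boundary would contain at most $\tau^4n/16$ points, contrary to Theorem 2 (II).

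For the rest of Theorem 3, apply (5) with $\mathcal E=\mathcal I^c$. Together with Lemma 4 (II) it gives, for unit $u$,

$$\frac1n\sum_{i=1}^nw_i(u^\top x_i)^2\le\frac8{\tau^2}. \tag{11}$$

By (10), this is the upper bound on $\hat V$. Next put $c_i:=1-w_i$ on $\mathcal I$ and $c_i:=1$ on $\mathcal I_1\setminus\mathcal I$. Then $\sum_ic_i\le(\lambda+\varepsilon)n\le5\varepsilon n$, and

$$\frac1n\sum_{i=1}^nw_ix_i=\frac1n\sum_{i\in\mathcal I_1}X_i-\frac1n\sum_{i\in\mathcal I_1}c_iX_i+\frac1n\sum_{i\notin\mathcal I}w_ix_i.$$

By Lemma 4 (II), (11) and the Cauchy–Schwarz inequality, the three terms have norms at most $3\varepsilon^{1/2}$, $(10\varepsilon)^{1/2}$ and $(32\varepsilon)^{1/2}/\tau$. Since $n^{-1}\sum_iw_i\ge1-\nu-\lambda\ge7/8$, we obtain $\|\hat\mu\|\le14\varepsilon^{1/2}/\tau$. □

*Proof of Theorem 5.* We may assume that $f$ has mean zero. Put $\eta:=14\varepsilon^{1/2}/\tau$. By Theorem 3, with probability at least $1-\gamma$ we have $\tau^2\Sigma\preceq\bar V\preceq8\tau^{-2}\Sigma$ and $|||\hat\mu_a-\mu_a|||_{\Sigma^{-1}}\le\eta$ for all $a$. As $\Delta$ is a seminorm of $(\mu_1,\dots,\mu_q)$, it follows that

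$$8^{-1/2}\tau(\Delta-\eta)\le A_\tau^{1/2}\le(\Delta+\eta)/\tau.$$

The test rejects if and only if $A_\tau^{1/2}>\eta/\tau$. Both assertions follow, because $14(1+8^{1/2})<54$. □

### Proof of Theorem 6

The construction uses the fact that a parity agrees with a polynomial of low degree on the middle layers of the cube. Daniely (2016) used this fact to show that halfspaces are hard to learn. The orthogonality argument is that of Blum *et al.* (1994). The notation below is local to this proof.

*Parameters.* Put $b:=\lceil2/\varepsilon\rceil$. Let $D$ be the least even integer with $2be^{-D/(8k)}\le\varepsilon/4$, and put

$$K:=4kD,\qquad t:=9^{-K}\varepsilon/4.$$

Then $K=O\{k^2\ln(1/\varepsilon)\}$. With $m_0:=(K-D)/2$, the polynomial

$$\pi(m):=(-1)^{m_0}\sum_{i=0}^D(-2)^i\binom{m-m_0}i$$

equals $(-1)^m$ at the integers with $|m-K/2|\le D/2$. At the integers $0\le m\le K$ it satisfies $|\pi(m)|\le\sum_i2^i\binom{K+D}i\le9^K$.

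Let $x$ be uniform on $(\{-1,1\}^N)^b$, regarded as $b$ blocks of $N$ signs. Let $\phi(x)$ be the vector of all products of between 1 and $D$ distinct signs from one block. Denote its length by $d-1$, so that $d=O(N^D)$ as $N\to\infty$. Let $G\sim\mathrm N_{d-1}(0,I_{d-1})$ and let $U$ be uniform on $[-1,1]$, with $x$, $G$ and $U$ independent. Put $a:=\phi(x)+tG$.

For a $K$-element set $S\subset\{1,\dots,N\}$, let $m_j$ be the number of negative signs of block $j$ in the positions $S$. The coordinates of $\phi$ are orthonormal and have mean zero. Hence

$$\sum_{j=1}^b2^{-j}\pi(m_j)=\beta_0+\beta^\top\phi(x)\quad\text{with }\|\beta\|\le9^K.$$

Let $\mathcal B$ be the event that $|m_j-K/2|\le D/2$ for all $j$. By Hoeffding's inequality, $\Pr(\mathcal B^c)\le\varepsilon/4$.

*The model densities.* Let $f_S$ be the density, conditionally on $\mathcal B$, of the vector

$$(a,\ \beta_0+\beta^\top a+2^{-b}U).$$

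It is bounded. The vector is a nonsingular affine image of $(a,U)$, and $\operatorname{Cov}(a\mid\mathcal B)\preceq2I_{d-1}$. Couple $a$ with $G$, and $U$ with its normal quantile transform. This gives $\rho(f_S)\ge t/2\ge\varepsilon^{Ck^2}$.

Let $\delta$ be the shift by $\varepsilon/4$ in the last coordinate $y$. Under $f_S$ we have $|y-\beta_0-\beta^\top a|\le2^{-b}$. Hence $|||\delta|||_{\Sigma^{-1}}\ge2^b\varepsilon/4\ge2^{1/\varepsilon}$, and a hyperplane separates the support of $f_S$ from that of its shift.

*The contaminated populations.* Without conditioning, the variable

$$y_S:=\sum_{j=1}^b2^{-j}(-1)^{m_j}+2^{-b}U$$

is uniform on $[-1,1]$ and independent of $G$. For $\theta\in\{0,\varepsilon/4\}$ let $P_{S,\theta}$ be the distribution of $(a,y)$, where $y$ is $y_S+t\beta^\top G+\theta$ reduced modulo 2 into $[-1,1)$.

The reduction changes the value with probability at most $\mathrm E|t\beta^\top G+\theta|/2\le\varepsilon/4$. On $\mathcal B$ the unreduced value equals $\beta_0+\beta^\top a+2^{-b}U+\theta$. Hence $P_{S,\theta}$ is within total variation distance $\varepsilon/2$ of $f_S$ shifted by $\theta$ in the last coordinate.

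*Indistinguishability.* Let $P_*$ be the distribution under which $y$ is uniform on $[-1,1)$ and independent of $(x,G)$. Regard all these distributions as distributions of $(x,G,y)$, and let $g_{S,\theta}$ be the density of $P_{S,\theta}$ relative to $P_*$.

For almost every fixed $(G,y)$, this density is a function of the $b$ parities $(-1)^{m_j}$. It equals $2^b$ for one pattern of parities and zero for all others. The parity vectors belonging to two different sets $S$ are independent and uniform. Therefore, for fixed $\theta$, the functions $g_{S,\theta}-1$ are orthogonal in $L_2(P_*)$, with squared norms at most $2^b$.

By Bessel's inequality, for a given query and a given $\theta$ there are at most $2^bd^{2k}$ sets $S$ for which the expectations under $P_{S,\theta}$ and $P_*$ differ by more than $d^{-k}$. Answer each query with its expectation under $P_*$ whenever this is admissible, and with its true expectation otherwise.

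Fix the internal randomness of the test, and consider the run in which all answers are those of $P_*$. For all but $2^{b+1}d^{3k}=O(N^{3kD})$ sets $S$, this is the actual run both for the pair $(P_{S,0},P_{S,0})$ and for the pair $(P_{S,0},P_{S,\varepsilon/4})$. The number of sets $S$ is $\binom NK$, which is of order $N^{4kD}$. Averaging over the randomness of the test shows that, for large $N$, some $S$ makes the two decisions coincide with probability at least $0.99$. □
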